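\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Sf}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\wcl}[1]{\overline{#1}^{\,*}}
\newcommand{\Zt}{\widetilde{Z}}
\newcommand{\Xs}{X^{\mathrm{seq}}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PX}{\mathrm{Pr}_X\,}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Test sets in the bidual for maximal monotonicity and type (NI)}
\author{Claude}
\date{Autonomous unpublished manuscript}

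\begin{document}

\maketitle

\begin{abstract}
  A convex function on $X\times X^*$ which lies above the duality
  product defines a maximal monotone operator if its conjugate lies
  above the duality product on $X^*\times X^{**}$.
  We ask how much of the bidual this test needs.
  For a weakly compactly generated Banach space $X$, we prove that
  $X^{**}$ can be replaced by a subspace $W\supset X$ if and only if,
  for every decreasing sequence of nonempty bounded convex subsets of
  $X$, the weak-star closures have a common point in $W$.
  In these spaces the same condition decides whether type (NI) can be
  tested on $W$.
  The condition is necessary in every Banach space, but for the first
  test it is not sufficient in $\ell^1(\omega_1)$.
  For separable $X$, some proper subspace $W\supset X$ of the bidual
  suffices exactly when $X$ contains $\ell^1$.
  In an arbitrary Banach space, a single direction of $X^{**}/X$ can be
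  left untested exactly when it is not spanned by the weak-star limit of
  a sequence in $X$.
\end{abstract}

\section{Introduction}

Throughout, $X$ is a real Banach space, regarded as a subspace of its
bidual $X^{**}$. The duality product is
\[
  \pi(w,x^*):=\inner{w}{x^*},\qquad (w,x^*)\in X^{**}\times X^*.
\]
We identify an operator $T:X\tos X^*$ with its graph. It is
\emph{monotone} when $\pi(z-z')\geq0$ for all $z,z'\in T$, and
\emph{maximal monotone} when, in addition, no larger subset of
$X\times X^*$ is monotone. Following Simons~\cite{Sim96}, a maximal
monotone $T$ is of \emph{type (NI)} if
\begin{equation}\label{eq:ni}
  \inf_{(y,y^*)\in T}\inner{y-w}{y^*-x^*}\leq 0,
  \qquad\forall x^*\in X^*,
\end{equation}
holds for every $w\in X^{**}$. For $w\in X$ this inequality follows from
maximality. Type (NI) is the same as Gossez's type (D)~\cite{MASvD}.

The \emph{Fitzpatrick family} $\F_T$ of a maximal monotone $T$ consists
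of the convex lower semicontinuous (l.s.c.) functions $h\geq\pi$ on
$X\times X^*$ which agree with $\pi$ on $T$. Each of them agrees with
$\pi$ only on $T$~\cite{Fitz88}. To go back from functions to operators,
one uses the conjugate
\[
  h^*(x^*,w):=\sup_{(y,y^*)\in X\times X^*}
  \inner{y}{x^*}+\inner{w}{y^*}-h(y,y^*),
  \qquad (x^*,w)\in X^*\times X^{**},
\]
and defines
\[
  \J h(x,x^*):=h^*(x^*,x),\qquad
  T_h:=\{z\in X\times X^*\;|\;\J h(z)=\pi(z)\}.
\]
For a set $W\subset X^{**}$, consider the condition
\begin{equation}\tag{$C_W$}
  \begin{array}{ll}
    h(x,x^*)\geq\inner{x}{x^*},&\forall (x,x^*)\in X\times X^*,\\[.4em]
    h^*(x^*,w)\geq\inner{w}{x^*},&\forall (x^*,w)\in X^*\times W.
  \end{array}
\end{equation}
Burachik and Svaiter~\cite{BuSv03} showed that $(C_X)$ yields a maximal
monotone operator when $X$ is reflexive. Marques Alves and Svaiter gave
two extensions to general Banach spaces. The first one tests the whole
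bidual.

\begin{theorem}[\mbox{\cite[Corollary 4.4]{MASvBR}},
  \mbox{\cite[Theorem 1.2]{MASvNI}}]\label{th:all}
  If a convex function $h$ satisfies $(C_{X^{**}})$, then $T_h$ is
  maximal monotone of type (NI).
\end{theorem}

The second one tests no point outside $X$, at the cost of a hypothesis
on the projection $\PX\D(h)$ of the effective domain of $h$ onto $X$.

\begin{theorem}[\mbox{\cite[Theorem 3.1]{MASv}}]\label{th:none}
  If a proper convex function $h$ satisfies $(C_X)$ and
  $\bigcup_{\lambda>0}\lambda\,\PX\D(h)$ is a closed subspace of $X$,
  then $T_h$ is maximal monotone.
\end{theorem}

The present paper is about the ground between these two theorems:
\begin{quotation}
  \noindent
  For which $W$, with $X\subset W\subset X^{**}$, does $(C_W)$ force
  $T_h$ to be maximal monotone? For which $W$ is it enough to
  check~\eqref{eq:ni} at the points of $W$?
\end{quotation}

It is known that $W=X$ is too small in many spaces. Operators which are
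not of type (NI) were found by Gossez in $\ell^1$~\cite{Gos72}, by Bueno
and Svaiter in $c_0$~\cite{BueSv}, and by Bauschke, Borwein, Wang and Yao
in all spaces containing $c_0$, $\ell^1$, the James space or its
dual~\cite{BBWY}. The closest result to ours that we know
is~\cite[Theorem 3.6]{BBWY}. It assumes that $e\in X^{**}\setminus X$
satisfies $\inner{e}{x^*}^2=\inner{Ax^*}{x^*}$ for some bounded linear
$A:X^*\to X$, and it produces a maximal monotone operator for
which~\eqref{eq:ni} fails, and fails only at points of $X+\R e$.
Recently Yang~\cite{Yang} disproved Rockafellar's sum conjecture in all
spaces having $c_0$ or $\ell^1$ as a subspace or quotient; see also
Bo\c{t}~\cite{Bot}. Through the partial inf-convolution formula
of~\cite[Theorem 4.2]{SiZa}, such examples give functions which satisfy
$(C_X)$ while $T_h$ is not maximal. We know of no earlier
characterization of the sets $W$ which are large enough.

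Our answer uses the following notion. Write $\wcl{C}$ for the weak-star
closure in $X^{**}$ of $C\subset X$. A \emph{\v{S}mulian set} is a set
\begin{equation}\label{eq:K}
  K=\bigcap_{n\geq1}\wcl{C_n},
\end{equation}
where $C_1\supset C_2\supset\cdots$ are nonempty bounded convex subsets
of $X$. We say that $W\subset X^{**}$ has \emph{property (S)} if it meets
every \v{S}mulian set. Let $W$ be a linear subspace with
$X\subset W\subset X^{**}$. We prove the following.
\begin{enumerate}
\item If $W$ has property (S), then Theorem~\ref{th:all} holds with
  $(C_W)$ in place of $(C_{X^{**}})$, provided that $\PX\D(h)$ lies in a
  weakly compactly generated subspace (Theorem~\ref{th:suff}). This
  proviso is automatic when $X$ is separable. It cannot be removed in
  general (Proposition~\ref{prop:omega}).
\item If $W$ fails property (S), then, whatever the space $X$, some
  $h=\J h$ satisfies $(C_W)$ and has $T_h=\emptyset$. Also, some maximal
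  monotone operator satisfies~\eqref{eq:ni} on $W$ without being of type
  (NI) (Theorem~\ref{th:ex} and Corollary~\ref{cr:char}).
\item For separable $X$, the bidual in Theorem~\ref{th:all} can be
  replaced by some $W\neq X^{**}$ if and only if $X$ contains $\ell^1$
  (Corollary~\ref{cr:l1}).
\item For arbitrary $X$ and $e\in X^{**}\setminus X$, the points $x+te$,
  with $x\in X$ and $t\neq0$, can be left out of Theorem~\ref{th:all}, or
  out of the definition of type (NI), if and only if $e$ is not the
  weak-star limit of a sequence in $X$ (Corollary~\ref{cr:one}).
  Theorem~\ref{th:omit} settles the same question for $V\setminus X$,
  where $V\supset X$ is any closed subspace of $X^{**}$.
\end{enumerate}

\section{Basic results and notation}

We write $s$ for norm topologies, $\omega^*$ for weak-star topologies,
and $B_Y$ for the closed unit ball of a space $Y$. The effective domain
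and the epigraph of a function $h$ are $\D(h)$ and $\E(h)$, and
$\delta_C$ is the indicator function of a set $C$. For maximal monotone
$T$, the closed convex hull $\Sf_T$ of $\pi+\delta_T$ belongs to $\F_T$,
and so does $\J\Sf_T$~\cite{BuSv02}. Since
$\Sf_T^*=(\pi+\delta_T)^*$, we have
\begin{equation}\label{eq:ST}
  T_{\Sf_T}=T,\qquad
  \Sf_T\text{ satisfies }(C_W)\iff
  \eqref{eq:ni}\text{ holds for all }w\in W.
\end{equation}

Put $Z:=X\times X^*$ and $\Zt:=X^{**}\times X^*\supset Z$, with
$\|(w,x^*)\|^2:=\|w\|^2+\|x^*\|^2$, and define on $\Zt$
\[
  [(w,x^*),(v,y^*)]:=\inner{w}{y^*}+\inner{v}{x^*},\qquad
  r(p):=\pi(p)+\tfrac12\|p\|^2\geq0.
\]
The bracket identifies $\Zt$ isometrically with the dual of $Z$. The
resulting $\omega^*$ topology is the product of those of $X^{**}$ and
$X^*$. We have $\pi(p+p')=\pi(p)+\pi(p')+[p,p']$ and
\begin{equation}\label{eq:rlip}
  |r(p)-r(p')|\leq\|p-p'\|\,(\|p\|+\|p'\|).
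\end{equation}
For $z_0=(x_0,x_0^*)\in Z$, $a>0$ and $p=(w,x^*)\in\Zt$, let
\[
  g_{z_0,a}(p):=\frac a2\|w-x_0\|^2+\frac1{2a}\|x^*-x_0^*\|^2
  -[p,z_0]+\pi(z_0).
\]
This function is convex, norm continuous and $\omega^*$-l.s.c. Moreover
$g_{z_0,1}(p)=r(p-z_0)-\pi(p)$, and the formula for the conjugate of a
squared norm gives
\begin{equation}\label{eq:g}
  g_{z_0,a}(p)=\sup_{v\in Z}\big(-[p,v]-g_{z_0,a}(v)\big),\qquad
  g_{z_0,a}(p)\geq-\pi(p),\qquad\forall p\in\Zt.
\end{equation}

We will recognize type (NI) through the next criterion.

\begin{theorem}[\mbox{\cite[Theorem 1.2]{MASvNI}}]\label{th:crit}
  A maximal monotone $T$ is of type (NI) if and only if some $f\in\F_T$
  satisfies
  \[
    \inf_{z\in Z}\big(f(z)-\pi(z)+r(z-z_0)\big)=0,\qquad\forall z_0\in Z.
  \]
\end{theorem}

A closed subspace of $X$ is \emph{weakly compactly generated} (WCG) if it
is the closed linear span of a weakly compact set $Q$. By Krein's theorem
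$Q$ can be taken convex and symmetric, and then the subspace is the
closure of $\bigcup_n nQ$. Separable spaces and reflexive spaces are WCG.

Let $\Xs\subset X^{**}$ be the space of $\omega^*$-limits of sequences in
$X$. For a free ultrafilter $\U$ on $\N$, let $W_\U\subset X^{**}$ be the
space of $\omega^*$-limits along $\U$ of bounded sequences in $X$. We say
that $X$ \emph{contains} $\ell^1$ if it has a subspace isomorphic to
$\ell^1$. Three classical results will be used.

\begin{theorem}\label{th:class}
  \begin{enumerate}
  \item \emph{(\v{S}mulian, see \cite[V.6.2]{DS})} A closed convex set
    $C\subset X$ is weakly compact if and only if every decreasing
    sequence of nonempty closed convex subsets of $C$ has nonempty
    intersection.
  \item \emph{(Rosenthal \cite{Ros})} Every bounded sequence in $X$ has a
    subsequence which is either $\omega^*$-convergent in $X^{**}$ or
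    equivalent to the unit vector basis of $\ell^1$.
  \item \emph{(Odell and Rosenthal \cite{OR})} If $X$ is separable and
    does not contain $\ell^1$, then $\Xs=X^{**}$.
  \end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:S}
  \begin{enumerate}
  \item Every set with property (S) contains $\Xs$, and hence $X$.
  \item $W_\U$ has property (S). If $X$ does not contain $\ell^1$, so does
    $\Xs$.
  \item $X$ has property (S) if and only if it is reflexive.
  \end{enumerate}
\end{proposition}
\begin{proof}
  If $x_n\to e$ in the $\omega^*$ topology, the bounded sets
  $C_n=\conv\{x_m\,|\,m\geq n\}$ give $K=\{e\}$. This proves item 1. For
  item 2, take $K$ as in~\eqref{eq:K} and choose $x_n\in C_n$. All
  $\omega^*$-cluster points of $(x_n)$ lie in $K$. One of them is the
  limit along $\U$, and if $X$ does not contain $\ell^1$, one of them is
  the limit of a subsequence. Item 3 follows from \v{S}mulian's theorem,
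  because $K\cap X$ is the intersection of the norm closures of the $C_n$.
\end{proof}

The duality product is not $\omega^*$-continuous on $\Zt$, even on bounded
sets. The following proposition, proved in Appendix~\ref{ap:a}, is our
substitute for continuity.

\begin{proposition}\label{prop:cover}
  Let $E\subset Z\times\R$ be a nonempty convex set whose projection onto
  $X$ lies in a WCG subspace, and let $\varepsilon>0$. Then $E$ is the
  union of an increasing sequence of nonempty bounded convex sets $A_n$
  with the following property. If $(p,t)$ is in the $\omega^*$-closure of
  $A_n$ in $\Zt\times\R$, then $\dist(p,Z)<\varepsilon$, and $(p,t)$ is
  the $\omega^*$-limit of a net $(z_\alpha,t_\alpha)$ in $A_n$ such that
  $|\pi(z_\alpha)-\pi(p)|\leq\varepsilon$ for all $\alpha$.
\end{proposition}

\section{Main results}

We begin with the sufficiency of property (S). The first step of the
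proof exhausts a convex set by a sequence of pieces and closes each piece
in the $\omega^*$ topology. This idea comes from the (I)-generation of
Fonf and Lindenstrauss~\cite{FoLi} and the (I)-envelopes of
Kalenda~\cite{Kal}. The iteration in the second step is modelled on the
one in~\cite{MASvBR}, but here it has to run in $\Zt$.

\begin{theorem}\label{th:suff}
  Let $W\subset X^{**}$ have property (S) and let $h$ be a convex function
  satisfying $(C_W)$. If $\PX\D(h)$ lies in a WCG subspace of $X$, then
  $T:=T_h$ is maximal monotone of type (NI) and $\J h\in\F_T$.
\end{theorem}
\begin{proof}
  As $X\subset W$, we have $\J h\geq\pi$. In particular
  $\E(h)\neq\emptyset$. Since $\J h$ is convex and l.s.c., $T$ is norm
  closed. It is also monotone, because for $z,z'\in T$
  \[
    \tfrac14\pi(z-z')=\tfrac12\J h(z)+\tfrac12\J h(z')
    -\pi\big(\tfrac12(z+z')\big)\geq0.
  \]

  Call $(p,t)\in\Zt\times\R$ an \emph{$\varepsilon$-point} if
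  $\dist(p,Z)<\varepsilon$ and $(p,t)$ is the $\omega^*$-limit of a
  bounded net $(z_\alpha,t_\alpha)$ in $\E(h)$ with
  $|\pi(z_\alpha)-\pi(p)|\leq\varepsilon$. For such a net,
  $(z,\tau)\in\E(h)$ and $\lambda\in[0,1]$, convexity and $h\geq\pi$ give
  \[
    (1-\lambda)t_\alpha+\lambda\tau\geq(1-\lambda)^2\pi(z_\alpha)
    +\lambda(1-\lambda)[z_\alpha,z]+\lambda^2\pi(z).
  \]
  Hence every $\varepsilon$-point satisfies
  \begin{equation}\label{eq:seg}
    (1-\lambda)t+\lambda\tau\geq\pi\big((1-\lambda)p+\lambda z\big)
    -\varepsilon,\qquad\forall(z,\tau)\in\E(h),\ \lambda\in[0,1].
  \end{equation}

  \medskip\noindent\emph{Step 1. For all $z_0\in Z$ and $\varepsilon>0$
  there is an $\varepsilon$-point $(p,t)$ with}
  \begin{equation}\label{eq:step1}
    |t-\pi(p)|\leq\varepsilon,\qquad r(p-z_0)\leq2\varepsilon.
  \end{equation}
  Put $g:=g_{z_0,1}$, so that $t+g(p)=t-\pi(p)+r(p-z_0)$. We know that
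  $r\geq0$, and~\eqref{eq:seg} with $\lambda=0$ gives
  $t-\pi(p)\geq-\varepsilon$. So it is enough to find an
  $\varepsilon$-point with $t+g(p)\leq\varepsilon$.

  Suppose that there is none, and apply Proposition~\ref{prop:cover} to
  $\E(h)$. The $\omega^*$-closure of $A_n$ is compact and convex and
  consists of $\varepsilon$-points. So the minimum of $t+g(p)$ over it is
  larger than $\varepsilon$. The function $t-[p,v]-g(v)$ is affine and
  $\omega^*$-continuous in $(p,t)$ and concave in $v\in Z$.
  By~\eqref{eq:g} and the minimax theorem~\cite{Fan}, there is $v_n\in Z$
  such that
  \begin{equation}\label{eq:vn}
    [z,v_n]+g(v_n)\leq\tau-\varepsilon,\qquad\forall(z,\tau)\in A_n.
  \end{equation}
  Using one fixed point of $A_1$ and the quadratic growth of $g$, we see
  that $(v_n)$ is bounded.

  Let $H_n:=\conv\{v_m\,|\,m\geq n\}$, let $L_n$ be the $\omega^*$-closure
  of $H_n$ in $\Zt$, and let $C_n:=\PX H_n$. Property (S) provides
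  $w\in W\cap\bigcap_n\wcl{C_n}$. Since $L_n$ is compact, the sets
  $\{x^*\,|\,(w,x^*)\in L_n\}$ are nonempty and $\omega^*$-compact. They
  decrease, so there is $x^*$ with $\bar p:=(w,x^*)\in\bigcap_nL_n$.

  Take any $(z,\tau)\in\E(h)$. The set
  $\{p\in\Zt\,|\,[z,p]+g(p)\leq\tau-\varepsilon\}$ is convex and
  $\omega^*$-closed. By~\eqref{eq:vn} it contains $v_n$ for all large $n$,
  so it contains $\bar p$. Therefore
  \[
    h^*(x^*,w)\leq-g(\bar p)-\varepsilon\leq\inner{w}{x^*}-\varepsilon,
  \]
  which contradicts $(C_W)$.

  \medskip\noindent\emph{Step 2. For all $z_0\in Z$ and
  $\varepsilon_1\in(0,1]$ there is $\bar z\in T$ with}
  \begin{equation}\label{eq:step2}
    r(\bar z-z_0)\leq198\,\varepsilon_1
    +28\sqrt{\varepsilon_1}\,\|\bar z-z_0\|.
  \end{equation}
  We make the following choices for $k=1,2,\dots$. Given $z_{k-1}$ and
  $\varepsilon_k$, let $(p_k,t_k)$ be an $\varepsilon_k$-point provided by
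  Step 1 for $z_{k-1}$. Let $R_k$ be a norm bound for a net as in the
  definition of this $\varepsilon_k$-point; then also $\|p_k\|\leq R_k$.
  Choose $z_k\in Z$ and $\varepsilon_{k+1}>0$ with
  \[
    \|p_k-z_k\|\leq\varepsilon_k,\qquad
    \varepsilon_{k+1}\leq\varepsilon_k/4,\qquad
    \varepsilon_{k+1}R_k\leq\varepsilon_k.
  \]

  Let $(z_\alpha,t_\alpha)$ be the net chosen for $(p_k,t_k)$.
  Inequality~\eqref{eq:seg} for $(p_{k+1},t_{k+1})$, with $\lambda=1/2$,
  reads
  \[
    2t_{k+1}+2t_\alpha\geq\pi(p_{k+1})+\pi(z_\alpha)+[p_{k+1},z_\alpha]
    -4\varepsilon_{k+1}.
  \]
  Here $\pi(z_\alpha)\geq\pi(p_k)-\varepsilon_k$ and
  \[
    [p_{k+1},z_\alpha-p_k]\geq[z_{k+1},z_\alpha-p_k]
    -2\varepsilon_{k+1}R_k,
  \]
  where the bracket on the right tends to $0$. In the limit,
  \[
    2t_{k+1}+2t_k\geq\pi(p_{k+1}+p_k)-4\varepsilon_k.
  \]
  The identity $\pi(p+p')+\pi(p-p')=2\pi(p)+2\pi(p')$ and the first
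  inequality in~\eqref{eq:step1} now give
  $\pi(p_{k+1}-p_k)\geq-7\varepsilon_k$.

  Put $d:=p_{k+1}-z_k$. As $\|z_k-p_k\|\leq\varepsilon_k\leq1$, we get
  \[
    \pi(d)\geq-7\varepsilon_k-\tfrac12\varepsilon_k-\varepsilon_k\|d\|.
  \]
  On the other hand $r(d)\leq2\varepsilon_{k+1}\leq\varepsilon_k/2$. Thus
  $\frac12\|d\|^2\leq8\varepsilon_k+\varepsilon_k\|d\|$, which implies
  $\|d\|\leq6\sqrt{\varepsilon_k}$ and
  \[
    \|p_{k+1}-p_k\|\leq7\sqrt{\varepsilon_k}.
  \]
  So $(p_k)$ converges in norm to some $\bar z$, with
  $\|\bar z-p_1\|\leq14\sqrt{\varepsilon_1}$. Since $\dist(p_k,Z)\to0$, we
  have $\bar z\in Z$. Estimate~\eqref{eq:step2} follows
  from~\eqref{eq:rlip} and $r(p_1-z_0)\leq2\varepsilon_1$.

  It remains to see that $\bar z\in T$. As $t_k\to\pi(\bar z)$, passing to
  the limit in~\eqref{eq:seg} gives, for $(z,\tau)\in\E(h)$ and
  $\lambda\in(0,1]$,
  \[
    \lambda(1-\lambda)\pi(\bar z)+\lambda\tau\geq
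    \lambda(1-\lambda)[\bar z,z]+\lambda^2\pi(z).
  \]
  Divide by $\lambda$ and let $\lambda\to0$ to get
  $[\bar z,z]-\tau\leq\pi(\bar z)$. Hence $\J h(\bar z)\leq\pi(\bar z)$,
  that is, $\bar z\in T$.

  \medskip\noindent\emph{Step 3. Conclusion.}
  Fix $z_0\in Z$ and, by Step 2, a point $z'\in T$. Since
  $\pi(z-z')\geq0$ on $T$, there is a constant $c$ such that
  \[
    r(z-z_0)\geq\tfrac12\|z-z_0\|^2-c\,(1+\|z-z_0\|),\qquad\forall z\in T.
  \]
  So the points $\bar z$ in~\eqref{eq:step2} stay bounded as
  $\varepsilon_1\to0$, and
  \begin{equation}\label{eq:qd}
    \inf_{z\in T}r(z-z_0)=0.
  \end{equation}
  If $T\cup\{z_0\}$ is monotone, then $\frac12\|z-z_0\|^2\leq r(z-z_0)$ on
  $T$, and so $z_0$ belongs to the closed set $T$. Thus $T$ is maximal
  monotone, and $\J h\in\F_T$. By~\eqref{eq:qd}, Theorem~\ref{th:crit}
  applies with $f=\J h$.
\end{proof}

The hypotheses of Theorem~\ref{th:suff} do not imply $(C_{X^{**}})$.
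Indeed, let $W\supset X$ be a subspace and let $e\in X^{**}\setminus W$.
The indicator function of $\{0\}\times\{x^*\,|\,\inner{e}{x^*}=-1\}$
satisfies $(C_W)$, but its conjugate takes the value $-1$ at $(0,e)$.

We turn to necessity. The next theorem gives counterexamples whose
violations of the conjugate inequality, and of~\eqref{eq:ni}, occur only in
the directions of a prescribed \v{S}mulian set. It uses a triangular system
as in James's theorem on weak compactness~\cite{Jam}, the bilinear form of
Gossez's example~\cite{Gos72}, and the link between skew-symmetric saddle
functions and monotone operators found by Krauss~\cite{Kra}.

\begin{theorem}\label{th:ex}
  Let $X$ be any Banach space and let $K\not\subset X$ be a \v{S}mulian
  set. There is a separable bounded closed convex set $\Delta\subset X$
  such that
  \begin{equation}\label{eq:Delta}
    \wcl{\Delta}\cap K\neq\emptyset,\qquad
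    \wcl{\Delta}\subset X+[0,1]K,
  \end{equation}
  and the following hold.
  \begin{enumerate}
  \item There is a convex $s\times\omega^*$-l.s.c.\ function $h$ with
    $\D(h)=\Delta\times X^*$ such that $\J h=h$, $h>\pi$ at every point of
    $X\times X^*$, and $h^*(x^*,w)=\infty$ whenever
    $w\notin\wcl{\Delta}$.
  \item There is a maximal monotone $T$ with domain $\Delta$ which is not
    of type (NI) and satisfies~\eqref{eq:ni} for every
    $w\notin\wcl{\Delta}$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  \emph{The set $\Delta$.} Write $K$ as in~\eqref{eq:K}, take
  $e\in K\setminus X$ and put $\theta:=\dist(e,X)>0$. We construct
  $d_n^*\in X^*$ and $s_n\in C_n+\frac1nB_X$ such that
  \[
    \|d_n^*\|\leq2/\theta,\qquad\inner{e}{d_n^*}=1,\qquad
    \inner{s_m}{d_n^*}=
    \begin{cases}1,&n\leq m,\\0,&n>m.\end{cases}
  \]
  Suppose that the terms of index less than $n$ have been chosen. We obtain
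  $d_n^*$ by strictly separating, in the $\omega^*$ topology, the compact
  set $e+\frac\theta2B_{X^{**}}$ from the span of $s_1,\dots,s_{n-1}$, and
  then normalizing. Evaluation at $s_1,\dots,s_{n-1},e$ shows that
  $d_1^*,\dots,d_n^*$ are linearly independent. So the map
  $x\mapsto(\inner{x}{d_k^*})_{k\leq n}$ from $X$ to $\R^n$ has a bounded
  linear right inverse. As $e\in\wcl{C_n}$, the image of $C_n$ comes
  arbitrarily close to $(1,\dots,1)$. A correction of norm at most $1/n$ to
  a suitable point of $C_n$ therefore gives $s_n$.

  Let $\Delta$ be the closed convex hull of the $s_n$. The sets
  $K_m:=\wcl{C_m}+\frac1mB_{X^{**}}$ are convex and $\omega^*$-compact, they
  decrease to $K$, and $s_n\in K_m$ for $n\geq m$. So the $\omega^*$-cluster
  points of $(s_n)$ lie in $\wcl{\Delta}\cap K$.

  Any $w\in\wcl{\Delta}$ is the $\omega^*$-limit of a net of finite convex
  combinations $\sum_nc_n^\alpha s_n$. Passing to a subnet, we may assume
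  that $c_n^\alpha\to c_n$ for every $n$. Then $c_n\geq0$ and
  $\sum_nc_n\leq1$, so $x:=\sum_nc_ns_n\in X$. For $l\geq m$, the point
  $w-\sum_{n<l}c_ns_n$ is the limit of $\sum_{n\geq l}c_n^\alpha s_n$, so it
  lies in the compact set $[0,1]K_m$. Letting $l\to\infty$ and using
  compactness again,
  \[
    w-x\in\bigcap_m[0,1]K_m=[0,1]K.
  \]
  This proves~\eqref{eq:Delta}.

  Let $\Sigma$ be the set of nonincreasing sequences $a=(a_n)$ with $a_1=1$
  and $a_n\to0$. For $x\in\Delta$, the sequence
  $u(x):=(\inner{x}{d_n^*})_n$ belongs to $\Sigma$. Indeed, this is clear
  for convex combinations of the $s_m$, and $(d_n^*)$ is bounded. For
  $a,b\in\Sigma$ put
  \[
    \beta(a,b):=\sum_{n\geq1}(a_n-a_{n+1})(b_n+b_{n+1})\in[0,2].
  \]
  By telescoping,
  \begin{equation}\label{eq:beta}
    \beta(a,b)+\beta(b,a)=2\sum_{n\geq1}(a_nb_n-a_{n+1}b_{n+1})=2.
  \end{equation}

  \medskip\noindent\emph{Item 1.} Taking square roots termwise, define
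  \[
    F(x,y):=1-\beta\big(\sqrt{u(x)},\sqrt{u(y)}\big),\qquad x,y\in\Delta.
  \]
  Then $|F|\leq1$, and $F(y,x)=-F(x,y)$ by~\eqref{eq:beta}. For fixed $x$
  the series converges uniformly in $y$, and its terms are concave and
  continuous in $y$. So $F(x,\cdot)$ is convex and continuous. Let
  \[
    h(x,x^*):=\sup_{y\in\Delta}\big(\inner{y}{x^*}+F(y,x)\big)
    \quad\text{if }x\in\Delta,
  \]
  and $h(x,x^*):=\infty$ otherwise. This function is convex and
  $s\times\omega^*$-l.s.c., and $\D(h)=\Delta\times X^*$. The choice $y=x$
  shows that $h\geq\pi$.

  For $y\in\Delta$, let $f_y$ be $F(y,\cdot)$ on $\Delta$ and $\infty$
  elsewhere in $X$. Then $h(y,\cdot)=f_y^*$, so
  \[
    h^*(x^*,w)=\sup_{y\in\Delta}\big(\inner{y}{x^*}+f_y^{**}(w)\big).
  \]
  As $f_y^{**}=f_y$ on $X$, we get $\J h=h$. As $f_y\geq\delta_\Delta-1$, we
  get $f_y^{**}=\infty$ outside $\wcl{\Delta}$.

  Suppose now that $h(x,x^*)=\inner{x}{x^*}$ at some point. Then
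  $x\in\Delta$ and
  \begin{equation}\label{eq:contact}
    -F(x,y)\leq\inner{x-y}{x^*},\qquad\forall y\in\Delta.
  \end{equation}
  Take $m\geq2$, $\lambda\in(0,1)$ and $y=(1-\lambda)x+\lambda s_m$. With
  $a:=\sqrt{u(x)}$ and $b:=\sqrt{u(y)}$, we have
  \[
    b_n-a_n=\lambda\,\frac{1-a_n^2}{a_n+b_n}\quad(n\leq m),\qquad
    b_n-a_n\geq-\lambda a_n\quad(n>m).
  \]
  Put $\gamma_1:=a_1-a_2$ and $\gamma_n:=a_{n-1}-a_{n+1}$ for $n\geq2$. Then
  $\sum_n\gamma_na_n=\beta(a,a)=1$ and
  $-F(x,y)=\sum_n\gamma_n(b_n-a_n)$. Dividing~\eqref{eq:contact} by
  $\lambda$ and using $\gamma_n\geq a_{n-1}-a_n$, we obtain
  \[
    \sum_{n=2}^m(a_{n-1}-a_n)\,\frac{1-a_n^2}{a_n+b_n}\leq
    L:=1+\|x^*\|\diam\Delta.
  \]
  If $a_m=0<a_{m-1}$ for some $m$, the last term equals
  $a_{m-1}/\sqrt\lambda$, which exceeds $L$ for small $\lambda$. So all
  $a_n$ are positive. Letting $\lambda\to0$ and then $m\to\infty$,
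  \[
    \sum_{n\geq2}(1-a_n^2)\,\frac{a_{n-1}-a_n}{a_n}\leq2L.
  \]
  But $a_n\to0$ and $(a_{n-1}-a_n)/a_n\geq\log a_{n-1}-\log a_n$, so this
  series diverges. The contradiction shows that $h>\pi$ everywhere.

  \medskip\noindent\emph{Item 2.} For $x\in\Delta$ let
  \[
    Gx:=-\sum_{n\geq1}\big(u_n(x)-u_{n+1}(x)\big)(d_n^*+d_{n+1}^*)\in X^*.
  \]
  Then $\inner{y}{Gx}=-\beta(u(x),u(y))$ for $y\in\Delta$, so
  by~\eqref{eq:beta}
  \begin{equation}\label{eq:G}
    \inner{x}{Gx}=-1,\qquad\inner{x-y}{Gx-Gy}=0,\qquad
    \forall x,y\in\Delta.
  \end{equation}
  Let $T:=G+N_\Delta$, where $N_\Delta$ is the normal cone operator of
  $\Delta$. This operator is monotone and has domain $\Delta$.

  If $w\notin\wcl{\Delta}$, there is $v^*\in X^*$ with
  $\inner{w}{v^*}>\sup_{y\in\Delta}\inner{y}{v^*}$. Since $\Delta$ is
  bounded, the Bishop--Phelps theorem lets us assume that the supremum is
  attained at some $y$. The points $(y,Gy+\lambda v^*)\in T$, $\lambda>0$,
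  then show that the infimum in~\eqref{eq:ni} is $-\infty$ for every $x^*$.

  In particular, if $T\cup\{(x,x^*)\}$ is monotone, then $x\in\Delta$.
  By~\eqref{eq:G},
  \[
    \inner{y-x}{Gx-x^*}=\inner{y-x}{Gy-x^*}\geq0,\qquad\forall y\in\Delta,
  \]
  so $x^*-Gx\in N_\Delta(x)$. Thus $T$ is maximal monotone.

  Finally, let $w$ be an $\omega^*$-cluster point of $(s_n)$. For
  $(y,y^*)\in T$,
  \[
    0\leq\inner{y-s_n}{y^*-Gs_n}=\inner{y-s_n}{y^*}+u_n(y)+u_{n+1}(y)-1.
  \]
  Hence $\inner{y-w}{y^*}\geq1$ on $T$, and~\eqref{eq:ni} fails at $w$ with
  $x^*=0$.
\end{proof}

Theorem~\ref{th:ex} applies in every non-reflexive space. So in no such
space can the domain hypothesis of Theorem~\ref{th:none} be dropped, or be
replaced by the requirement that $\D(h)$ project onto the whole of $X^*$.

Call $W\subset X^{**}$ \emph{admissible} if $X\subset W$, $W+X\subset W$ and
$tW\subset W$ for all $t>0$. Every linear subspace containing $X$ is
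admissible. For admissible sets the two theorems above match exactly.

\begin{corollary}\label{cr:char}
  Let $X$ be any Banach space and let $W\subset X^{**}$ be admissible. The
  following are equivalent:
  \begin{enumerate}
  \item $W$ has property (S);
  \item $T_h$ is maximal monotone for every convex $h$ which satisfies
    $(C_W)$ and has $\PX\D(h)$ contained in a WCG subspace;
  \item $T_h\neq\emptyset$ for every convex $h=\J h$ which satisfies
    $(C_W)$ and has $\PX\D(h)$ bounded and separable;
  \item every maximal monotone operator whose domain lies in a WCG subspace
    and which satisfies~\eqref{eq:ni} for all $w\in W$ is of type (NI).
  \end{enumerate}
  If $X$ is WCG, the domain restrictions in items 2 and 4 are automatic.
\end{corollary}
\begin{proof}
  Item 1 implies item 2 by Theorem~\ref{th:suff}. It implies item 4 by the
  same theorem, applied to $\Sf_T$, and~\eqref{eq:ST}. Clearly item 2
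  implies item 3.

  If item 1 fails, take a \v{S}mulian set $K$ disjoint from $W$, and hence
  from $X$. By admissibility, $W\cap(X+[0,1]K)=X$. So every point of $W$ is
  either in $X$ or outside the set $\wcl{\Delta}$ of Theorem~\ref{th:ex}.
  The function and the operator given by that theorem violate items 3 and 4,
  respectively.
\end{proof}

By Proposition~\ref{prop:S}, in a WCG space it is therefore enough to test
the limits of bounded sequences along one fixed free ultrafilter. If the
space moreover does not contain $\ell^1$, then $\Xs$ is the smallest
admissible set which suffices. For $c_0(\Gamma)$, this is the space of
countably supported elements of $\ell^\infty(\Gamma)$. For separable spaces
we get a dichotomy.

\begin{corollary}\label{cr:l1}
  Let $X$ be separable.
  \begin{enumerate}
  \item If $X$ does not contain $\ell^1$, then for every admissible
    $W\neq X^{**}$ there is a convex $h=\J h$ satisfying $(C_W)$ with
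    $T_h=\emptyset$.
  \item If $X$ contains $\ell^1$, there is a closed subspace $W$, with
    $X\subset W\subsetneq X^{**}$, such that $T_h$ is maximal monotone of
    type (NI) for every convex $h$ satisfying $(C_W)$. It can be chosen of
    smaller cardinality than $X^{**}$.
  \end{enumerate}
\end{corollary}
\begin{proof}
  In the first case $\Xs=X^{**}$ by Theorem~\ref{th:class}. So no proper
  subset of $X^{**}$ has property (S), and Corollary~\ref{cr:char} applies.
  In the second case let $W$ be the norm closure of $W_\U$ and apply
  Theorem~\ref{th:suff}. The cardinality of $W$ is that of the continuum,
  $\mathfrak c$, whereas $X^{**}$ contains a copy of $(\ell^1)^{**}$, whose
  cardinality is $2^{\mathfrak c}$.
\end{proof}

When the untested points, together with $X$, form a closed subspace, no
hypothesis on $X$ or on the domain of $h$ is needed.

\begin{theorem}\label{th:omit}
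  Let $X$ be any Banach space, let $V$ be a norm closed subspace with
  $X\subset V\subset X^{**}$, and put $W:=X\cup(X^{**}\setminus V)$. The
  following are equivalent:
  \begin{enumerate}
  \item $W$ has property (S);
  \item every bounded convex $C\subset X$ with $\wcl{C}\subset V$ is
    relatively weakly compact;
  \item $T_h$ is maximal monotone for every convex $h$ satisfying $(C_W)$;
  \item every maximal monotone operator satisfying~\eqref{eq:ni} for all
    $w\in W$ is of type (NI).
  \end{enumerate}
\end{theorem}
\begin{proof}
  If item 1 fails, there is a \v{S}mulian set $K\subset V\setminus X$, and
  by~\eqref{eq:Delta} the set $\Delta$ violates item 2. If $C$ violates
  item 2, \v{S}mulian's theorem applied to its norm closure gives a
  \v{S}mulian set in $\wcl{C}\setminus X\subset V\setminus X$. So items 1
  and 2 are equivalent. As $W$ is admissible, each of items 3 and 4 implies
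  item 1, by Corollary~\ref{cr:char}.

  Assume items 1 and 2, and let $h$ be convex and satisfy $(C_W)$. We show
  that $T_h$ is maximal monotone of type (NI). In view of~\eqref{eq:ST},
  this gives items 3 and 4. By Theorem~\ref{th:all} we may suppose that
  $h^*(y_0^*,w_0)<\inner{w_0}{y_0^*}$ at some point. Then $w_0\in V$. If
  $(y^*,w)\in\D(h^*)$, convexity of $h^*$ shows that the strict inequality
  persists on an initial part of the segment from $(y_0^*,w_0)$ to
  $(y^*,w)$. So $w_0+\lambda(w-w_0)\in V$ for some $\lambda>0$. Hence
  \begin{equation}\label{eq:domV}
    \D(h^*)\subset X^*\times V.
  \end{equation}

  For an integer $R\geq1$, consider the bounded convex set
  \[
    P_R:=\PX\{z\in Z\;|\;\|z\|\leq R,\ h(z)\leq R\}.
  \]
  We claim that $\wcl{P_R}\subset V$. Fix $\eta>0$ and put $\kappa:=R+R^2$
  and $a:=2\kappa/\eta^2$. Let $z=(x,x^*)$ satisfy $\|z\|\leq R$ and
  $h(z)\leq R$. The function $g_{z,a}$ is continuous, and $h+g_{z,a}\geq0$ on
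  $Z$. By Fenchel duality and~\eqref{eq:g}, there is $p=(w,y^*)\in\Zt$ with
  \[
    h^*(y^*,w)+g_{z,a}(p)\leq0.
  \]
  In particular $h^*(y^*,w)\leq\pi(p)$. Since $h^*(y^*,w)\geq[p,z]-h(z)$, we
  also have
  \[
    \frac a2\|w-x\|^2+\frac1{2a}\|y^*-x^*\|^2\leq h(z)-\pi(z)\leq\kappa.
  \]
  Thus $\|w-x\|\leq\eta$ and $\|p\|\leq\rho:=R+\eta+2\kappa/\eta$. This
  proves that $P_R\subset M+\eta B_{X^{**}}$, where $M$ is the projection
  onto $X^{**}$ of the $\omega^*$-compact set
  \[
    \{(w,y^*)\in\Zt\;|\;\|(w,y^*)\|\leq\rho,\ h^*(y^*,w)\leq\rho^2\}.
  \]
  The set $M+\eta B_{X^{**}}$ is $\omega^*$-compact, and $M\subset V$
  by~\eqref{eq:domV}. So $\wcl{P_R}\subset V+\eta B_{X^{**}}$. As $\eta$ is
  arbitrary and $V$ is closed, the claim follows.

  By item 2, each $P_R$ is relatively weakly compact. Hence so is
  $\bigcup_RR^{-2}P_R$, and its closed span is a WCG subspace containing
  $\PX\D(h)=\bigcup_RP_R$. Theorem~\ref{th:suff} completes the proof.
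\end{proof}

\begin{corollary}\label{cr:one}
  Let $X$ be any Banach space, let $e\in X^{**}\setminus X$, and put
  \[
    W:=X^{**}\setminus\{x+te\;|\;x\in X,\ t\neq0\}.
  \]
  Then items 3 and 4 of Theorem~\ref{th:omit} hold if $e\notin\Xs$, and both
  fail if $e\in\Xs$.
\end{corollary}
\begin{proof}
  Apply Theorem~\ref{th:omit} with $V=X+\R e$. If $e\in\Xs$, then $W$ fails
  property (S) by Proposition~\ref{prop:S}.

  Conversely, suppose that a set $K$ as in~\eqref{eq:K} lies in
  $V\setminus X$. Choose $x_n\in C_n$ and let $Y$ be the closed span of the
  $x_n$. The $\omega^*$-cluster points of $(x_n)$ lie in $K\cap\wcl{Y}$.
  Since $\wcl{Y}\cap X=Y$, the space $Y$ has codimension at most one in
  $\wcl{Y}\cap V$. So there are at most $\mathfrak c$ cluster points. A
  sequence equivalent to the basis of $\ell^1$ has $2^{\mathfrak c}$ cluster
  points, one for each free ultrafilter. By Rosenthal's theorem, some
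  subsequence of $(x_n)$ therefore $\omega^*$-converges. Its limit lies in
  $K$, so it equals $x+te$ with $x\in X$ and $t\neq0$. Hence $e\in\Xs$.
\end{proof}

Our last example shows that the WCG hypothesis in Theorem~\ref{th:suff}
cannot be removed. We leave open the description, in spaces which are not
WCG, of all the subspaces $W$ that suffice for every convex $h$.

\begin{proposition}\label{prop:omega}
  Let $X=\ell^1(\omega_1)$. There are a closed subspace $W\subset X^{**}$
  with property (S) and a convex function $h$ satisfying $(C_W)$ such that
  $T_h=\emptyset$.
\end{proposition}
\begin{proof}
  For $\xi<\omega_1$, let $e_\xi\in X$ be the unit vector and let
  $d_\xi^*\in\ell^\infty(\omega_1)$ be the characteristic function of
  $[\xi,\omega_1)$. Let $W$ be the closed subspace of those $w$ for which
  $\inner{w}{d_\xi^*}=0$ for all large $\xi$. The supports of a sequence in
  $X$ have countable union. So $W\supset W_\U$, and $W$ has property (S).

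  Put $z_{k,\xi}:=(e_\xi,-4^kd_\xi^*)$ for $k\geq1$. Let $h(z)$ be the
  infimum of $\sum\lambda_{k,\xi}(1-k)$ over all representations of $z$ as a
  finite convex combination $\sum\lambda_{k,\xi}z_{k,\xi}$, with
  $\inf\emptyset=\infty$. This function is convex. Given such a
  representation, put $\lambda_k:=\sum_\xi\lambda_{k,\xi}$. Then
  \[
    \pi(z)=-\sum_{k,l}\sum_{\zeta\leq\xi}4^l\lambda_{k,\xi}\lambda_{l,\zeta}
    \leq-\frac12\sum_k4^k\lambda_k^2
    \leq\sum_k\Big(\frac{k^2}{2\cdot4^k}-k\lambda_k\Big)
    \leq1-\sum_kk\lambda_k.
  \]
  So $h\geq\pi$. For $w\in W$ and $x^*\in X^*$, evaluation at $z_{k,\xi}$
  with $\xi$ large gives $h^*(x^*,w)\geq k-1-\|x^*\|$ for every $k$. Thus
  $h^*=\infty$ on $X^*\times W$, which proves both assertions about $h$.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:cover}}\label{ap:a}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
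  Choose a convex symmetric weakly compact $Q\subset X$ such that the
  projection of $E$ onto $X$ lies in the closure of $\bigcup_nnQ$. For
  integers $i,n\geq1$, put $\eta_i:=\varepsilon/(4i)$ and
  \begin{align*}
    A_{i,n}&:=\{(y,y^*,\tau)\in E\;|\;\|y\|,\|y^*\|,|\tau|\leq i,\
      y\in nQ+\eta_iB_X\},\\
    A_n&:=\conv\bigcup_{i\leq n}A_{i,n}.
  \end{align*}
  These sets are bounded and convex, and the $A_n$ increase to $E$. The
  finitely many empty $A_n$ can be discarded.

  Let $(p,t)$, with $p=(w,x^*)$, be in the $\omega^*$-closure of $A_n$. The
  convex hull of finitely many compact convex sets is compact. So $(p,t)$ is
  a convex combination
  \[
    (w,x^*,t)=\sum_{i\in I}\lambda_i\,(w_i,x_i^*,t_i),\qquad
    I\subset\{1,\dots,n\},
  \]
  with $(w_i,x_i^*,t_i)$ in the $\omega^*$-closure of $A_{i,n}$. In
  particular $\|x_i^*\|\leq i$.

  Fix $i\in I$ and consider the convex subset of $X\times(\Zt\times\R)$
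  \[
    \Omega_i:=\{(q,(y,y^*,\tau))\in nQ\times A_{i,n}\;|\;
    \|y-q\|\leq\eta_i\}.
  \]
  As $nQ$ is weakly compact, there is $q_i\in nQ$ such that
  $(q_i,(w_i,x_i^*,t_i))$ is in the closure of $\Omega_i$ for the
  weak$\,\times\,\omega^*$ topology. This implies
  $\|w_i-q_i\|\leq\eta_i$, and hence
  \[
    \dist(p,Z)\leq\Big\|w-\sum_{i\in I}\lambda_iq_i\Big\|\leq\varepsilon/4.
  \]
  The weak$\,\times\,\omega^*$ and $s\times\omega^*$ topologies have the same
  continuous linear functionals, so they give $\Omega_i$ the same closure.
  Consequently $(w_i,x_i^*,t_i)$ is in the $\omega^*$-closure of
  \[
    A_i':=\{(y,y^*,\tau)\in A_{i,n}\;|\;\|y-q_i\|\leq2\eta_i\}.
  \]

  Let $U$ be a convex $\omega^*$-neighbourhood of $0$ in $\Zt\times\R$. In
  increasing order of $i\in I$, choose
  \[
    (y_i,y_i^*,\tau_i)\in A_i'\cap\big((w_i,x_i^*,t_i)+U\big)
  \]
  so that each of the numbers
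  \[
    \inner{y_i-w_i}{x_j^*},\quad\inner{q_j}{y_i^*-x_i^*}\quad(j\in I),
    \qquad\inner{y_j}{y_i^*-x_i^*}\quad(j\in I,\ j<i)
  \]
  has absolute value at most $\varepsilon/8$. This is possible because, once
  the $y_j$ with $j<i$ are fixed, these conditions define an
  $\omega^*$-neighbourhood of $(w_i,x_i^*,t_i)$.

  For $i<j$ we have
  \[
    |\inner{y_i}{y_j^*}-\inner{w_i}{x_j^*}|\leq
    |\inner{y_i}{y_j^*-x_j^*}|+|\inner{y_i-w_i}{x_j^*}|\leq\varepsilon/4.
  \]
  For $i\geq j$ we have
  \begin{align*}
    |\inner{y_i}{y_j^*}-\inner{w_i}{x_j^*}|
    &\leq|\inner{y_i-q_i}{y_j^*}|+|\inner{q_i}{y_j^*-x_j^*}|
      +|\inner{q_i-w_i}{x_j^*}|\\
    &\leq3\eta_i\,j+\varepsilon/8\leq\varepsilon.
  \end{align*}
  Let $(z_U,t_U):=\sum_i\lambda_i(y_i,y_i^*,\tau_i)$, a point of
  $A_n\cap((p,t)+U)$. Multiplying the above estimates by
  $\lambda_i\lambda_j$ and summing, we get
  $|\pi(z_U)-\pi(p)|\leq\varepsilon$. These points, indexed by $U$, form the
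  required net.
\end{proof}

\end{document}
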